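# When Is It Optimal to Saturate the ICU Constraint? SIR Epidemics With General Infectious Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SIR problem with an intensive care unit (ICU) constraint and an immunity target solved by Avram, Freddi and Goreac, a single feedback is optimal for all weights of time and effort. We ask which laws of the infectious period share this property with the exponential one. We consider smooth laws with sufficient decay, and contact reductions strong enough to implement the saturating feedback, which acts only at full capacity. If the recovery hazard is nonincreasing, this feedback is both the fastest and the cheapest control, for every initial state, capacity and reachable target. For a general law, we treat an exponentially growing epidemic with a small capacity and a target near the immunity threshold. In this regime we characterize the laws for which saturation minimizes the effort: apart from a boundary case, which we also settle, the renewal density of the infectious period must never fall below its limit. We also find the critical ratio of the two weights, and the order of the loss when the renewal density does fall below its limit.

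## 1 Introduction

Explicit solutions of epidemic control problems with a capacity constraint usually assume a constant recovery rate. We drop this assumption and study the Kermack–McKendrick model [KM27]

$$
\begin{cases}
C'(t)=-s'(t)=b(t)\,s(t)\,i(t), & t>0,\\[1ex]
i(t)=\displaystyle\int_{(-\infty,t]}P(t-r)\,dC(r), & t\in\mathbb R .
\end{cases}\tag{1.1}
$$

Here $C$ counts cumulative infections and $P(a)=\int_a^\infty f$ is the survival function of the infectious period, whose mean is $1/\gamma$. Throughout the paper,

$$f\in C^1([0,\infty)),\qquad f(a)+|f'(a)|=O(a^{-6})\quad(a\to\infty).$$

This covers the phase-type and lognormal laws, and the gamma and Weibull laws of shape at least two.

An *initial state* consists of $s_0>0$ and a nondecreasing right-continuous history $C$ on $(-\infty,0]$, with $C(-\infty)=0$, $s_0+C(0)\le1$ and $i_0:=i(0)>0$. A control is *admissible* if it is measurable with values in $[\beta_*,\beta]$, where $0<\beta_*<\beta$. It is *viable* if it also satisfies the *ICU constraint* $i(t)\le i_M$ for all $t\ge0$.

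For $P(a)=e^{-\gamma a}$, Avram, Freddi and Goreac [AFG21] minimize $\int_0^{t_f}[\lambda_1+\lambda_2(\beta-b)]\,dt$ under this constraint and the target $s(t_f)\le\frac\gamma\beta-\varepsilon$. One feedback serves for all weights and, with $\varepsilon$ small, for all horizons beyond its own reaching time. When $\beta_*s_0\le\gamma$, it is the *saturating* feedback, the "filling the box" policy of Miclo, Spiro and Weibull [MSW20], which intervenes only when $i=i_M$. Our question is the following.

> For which infectious periods is saturation optimal whatever the weights? For the others, how much must time be worth to make it optimal?

The answer involves the *renewal density* $m=\sum_{n\ge1}f^{*n}$ of the infectious period. It tends to $\gamma$, and it is constant only for the exponential law. Write $\underline m=\inf m$. Our main results, for saturating feedbacks that are admissible, are as follows.

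1. If the hazard rate $f/P$ is nonincreasing, saturation is optimal for all weights, capacities, initial states and reachable targets (Theorem 4.2).
2. Consider an exponentially growing epidemic, a small $i_M$ and a target close to $\gamma/\beta$. Saturation minimizes the effort if and only if $m\ge\gamma$ and either $m(0)>\gamma$ or $m=\gamma$ near infinity (Theorem 6.1). Among laws with coefficient of variation at most one, only the exponential law qualifies.
3. In the same regime, for targets slightly beyond $\gamma/\beta$, saturation is optimal if $\lambda_1\underline m>\lambda_2\beta(\gamma-\underline m)$. It is not optimal under the reverse strict inequality (Theorem 6.2).
4. For two exponential stages, saturation fails to minimize the effort at every capacity that requires an intervention and was respected in the past (Theorem 6.3).

The results of [MSW20, AFG21] have been developed for state-dependent costs [FGLX21], infinite horizons [FG23] and behavioural feedback [ACCFP25]. The related problem of minimizing the peak under a budget is solved in [MR22]. All these works have a constant recovery rate. The closest work with memory is [BDF24], which obtains viable sets and a feedback, in general suboptimal, for a delayed SIR model. A late tightening of the measures, similar to our competitors of Section 5.2, was observed numerically in [KK20] for a different model and cost. We know of no earlier exact solution of the ICU problem with a non-exponential infectious period.

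Section 2 extends the description of the zones in [AFG21] to all laws. Section 3 states the control problem, and Section 4 treats nonincreasing hazards. Section 5 prepares the small-capacity analysis, and Section 6 proves the optimality criteria. Conclusions and an appendix with the preliminary proofs close the paper.

**Notations.**

1. $(k*x)(t)=\int_0^\infty k(a)x(t-a)\,da$. Functions defined on $\mathbb R_+$ are extended by zero, and $\widehat k$ is the Laplace transform.
2. A superscript, as in $s^b$, indicates the control.
3. $c$ and $K$ are positive constants that may change from line to line.

## 2 The Three Zones for a General Infectious Period

Picard iteration gives (1.1) a unique global solution, with $s,i>0$ on $\mathbb R_+$, which depends continuously on $b$. Following [AFG21], an initial state lies in

- the *no-effort zone* $\mathcal A$ if the control $\beta$ is viable;
- the *all-control zone* $\mathcal A^0$ if every admissible control is viable;
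- the *feasible zone* $\mathcal B$ if some control is viable.

**Theorem 2.1.** *For every admissible $b$ and every $t\ge0$,*
$$\max_{[0,t]}i^{\beta_*}\le\max_{[0,t]}i^{b}\le\max_{[0,t]}i^{\beta}.$$
*Hence $\mathcal A^0=\mathcal A$, and $\mathcal B$ consists of the states from which $\beta_*$ is viable.*

The proof is in Section 8.1.

## 3 The Control Problem and the Saturating Feedback

**Problem $\mathcal P_\varepsilon$.** Given $\lambda_1,\lambda_2,\varepsilon\ge0$, minimize
$$J(b)=\lambda_1T_\varepsilon(b)+\lambda_2E(b)$$
over the viable controls with $T_\varepsilon(b)<\infty$, where
$$T_\varepsilon(b)=\inf\Big\{t\ge0:\ s(t)\le\frac\gamma\beta-\varepsilon\Big\},\qquad E(b)=\int_0^\infty(\beta-b)\,dt .$$

For the exponential law this is the problem of [AFG21] with a free horizon. In general the prevalence may still rise after the target is reached, so we keep the constraint and charge the effort at all times.

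**Definition 3.1.** A control $g:\mathbb R_+\to[0,\beta]$ is *saturating* if $i^g\le i_M$ on $\mathbb R_+$ and $g=\beta$ a.e. on $\{i^g<i_M\}$.

**Proposition 3.2.**

1. *If $i_0\le i_M$, there is a unique saturating control $g$. Its trajectory depends continuously on $i_M$, locally uniformly in time.*
2. *The function $m$ is $C^1$, and $|m(a)-\gamma|+|m'(a)|=o(a^{-3})$ as $a\to\infty$.*

The proof is in Section 8.2.

Let $u(t)=\int_{-\infty}^ti$ be the cumulative exposure. Fubini's theorem gives the first two identities below, and iterating the second gives the third:
$$u=P*C,\qquad i=C-f*C,\qquad C=i+m*i.\tag{3.1}$$
Set
$$D(t):=\int_0^t(\beta-b)\,i\,dr=\beta\big(u(t)-u(0)\big)+\log\frac{s(t)}{s_0}.\tag{3.2}$$
For a viable control,
$$i_ME(b)=D(\infty)+R(b),\qquad R(b):=\int_0^\infty(\beta-b)(i_M-i)\,dt\ge0,\tag{3.3}$$
and $R(b)=0$ exactly when $b=g$ a.e. Finally, let
$$H(s):=s-\frac\gamma\beta-\frac\gamma\beta\log\frac{\beta s}\gamma,\qquad W:=C-\gamma u=i+(m-\gamma)*i .$$
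Then $W(\infty)=0$, and (3.2) reads
$$\frac\gamma\beta D(t)=H(s_0)+W(0)-H(s(t))-W(t).\tag{3.4}$$
For the exponential law $W=i$, and $H(s)+i$ is the classical first integral.

## 4 Nonincreasing Hazard Rates

In this section $P>0$ and $h=f/P$ is nonincreasing, as for every finite mixture of exponential laws.

We compare trajectories at equal exposure, writing $C(t)=\Gamma(u(t))$ for $t\ge0$. On this clock $\log s$ has derivative $-b$, so $\Gamma$ is nondecreasing and $\beta$-Lipschitz. This time change is familiar from Sellke's construction [Sel83] and from the link between branching processes and processor-sharing queues [Gri92].

The next lemma says that more infections at every level of exposure force more recoveries.

**Lemma 4.1.** *Consider two trajectories with the same initial state and positive prevalence on $\mathbb R_+$. Let $t_1,t_2\ge0$ satisfy $u_1(t_1)=u_2(t_2)=U$. If $\Gamma_1\le\Gamma_2$ on $[u(0),U]$, then*
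$$(f*C_1)(t_1)\le(f*C_2)(t_2).$$

**Proof.** For $r_1\le t_1$ and $r_2\le t_2$,
$$u_1(r_1)<u_2(r_2)\ \Longrightarrow\ C_1(r_1)\le C_2(r_2).\tag{4.1}$$
If $r_1,r_2\ge0$, this follows from $\Gamma_1\le\Gamma_2$ and monotonicity. Otherwise the common history forces $r_1<\min\{r_2,0\}$, and the claim is immediate.

Put $N(a)=C_2(t_2-a)-C_1(t_1-a)$ and $Z(x)=\int_0^xPN$. By (3.1), $Z(0)=Z(\infty)=0$. We claim that $Z\ge0$.

Otherwise, let $x>0$ be the smallest point at which $Z$ attains its negative minimum. The function
$$w(a)=\frac{P(a-x)}{P(a)}=\exp\int_{a-x}^ah$$
is nonincreasing and at least $1$ on $[x,\infty)$. By (3.1) and an integration by parts,
$$u_2(t_2-x)-u_1(t_1-x)=\int_x^\infty wZ'=-w(\infty)Z(x)-\int_x^\infty\big(Z-Z(x)\big)w'>0 .$$
The left side is continuous in $x$, so (4.1) gives $N\ge0$ near $x$. Thus $Z$ is nondecreasing near $x$, which contradicts the choice of $x$.

Consequently $\int_0^\infty fN=\int_0^\infty hZ'=-\int_0^\infty h'Z\ge0$. $\square$

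**Theorem 4.2.** *Let the hazard rate be nonincreasing and let $i_0\le i_M$.*

1. *Every viable control $b$ satisfies $s^b\ge s^g$ on $\mathbb R_+$.*
2. *If $g\ge\beta_*$, then $g$ solves $\mathcal P_\varepsilon$ for all weights and every $\varepsilon\ge0$ for which the problem is feasible. It is the only solution when $\lambda_2>0$.*
3. *The condition $g\ge\beta_*$ holds if $\beta_*s_0\le\gamma$ and $i\le i_M$ on $(-\infty,0]$.*

**Proof.** *Assertion 1.* Let trajectory 1 be controlled by $b$. Let trajectory 2 be the saturating one for the capacity $i_M+\eta$, with $\eta>0$. We claim that $\Gamma_1\le\Gamma_2$ on their common domain.

Otherwise, let $[u(0),U]$ be the largest initial interval on which the inequality holds. Then $\Gamma_1(U)=\Gamma_2(U)$, and Lemma 4.1 with (3.1) gives $i_2(t_2)\le i_1(t_1)\le i_M$. Trajectory 2 therefore uses $\beta$ for some time after $t_2$. Since $d\log s/du=-b$, the inequality persists beyond $U$, a contradiction.

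Applying the claim at $\min\{u_1(t),u_2(t)\}$ gives $C_1-C_2\le\beta(u_1-u_2)^+$. As $u_1-u_2=P*(C_1-C_2)$, Gronwall's lemma yields $u_1\le u_2$, and hence $C_1\le C_2$. Now let $\eta\to0$.

*Assertion 2.* Let $b$ be viable and reach the target. Assertion 1 gives $T_\varepsilon(g)\le T_\varepsilon(b)$ and $s^g(\infty)\le s^b(\infty)\le\gamma/\beta$. Since $H$ decreases on $(0,\gamma/\beta]$, (3.4) gives $D^g(\infty)\le D^b(\infty)$. By (3.3),
$$i_M\big(E(b)-E(g)\big)\ge R(b),$$
which proves optimality and uniqueness.

*Assertion 3.* By Brown's theorem [Bro80], a nonincreasing hazard rate implies a nonincreasing renewal density. Almost everywhere on $\{i^g=i_M\}$ we have $i'=0$, so (3.1) gives
$$g\,s\,i_M=m(0)i_M+m'*i\ \ge\ i_M\Big(m(0)+\int_0^\infty m'\Big)=\gamma i_M .$$
Thus $g\ge\gamma/s_0\ge\beta_*$ there. $\square$

## 5 Small Capacities. General Considerations

We return to a general law and work in the following setting.

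**Setting (S).** Fix $s_0\in(\gamma/\beta,1)$ and $\vartheta\in(0,1]$. Let $\alpha>0$ solve $\beta s_0\widehat P(\alpha)=1$. The history is that of an exponentially growing epidemic:
$$i(t)=\vartheta i_Me^{\alpha t},\qquad C'(t)=\beta s_0\,i(t)\qquad(t\le0).$$
We assume that
$$\beta_*s_0<\inf_{t\ge0}m_\alpha(t),\qquad m_\alpha(t):=\int_0^\infty\alpha e^{-\alpha a}m(t+a)\,da.\tag{5.1}$$

The infimum is positive, and for the exponential law (5.1) reads $\beta_*s_0<\gamma$. From now on $o(\cdot)$ and $O(\cdot)$ refer to $i_M\to0$. Constants depend neither on $i_M$ nor on the control.

The renewal identity $P+m*P=1$ gives
$$\big(P+(m-\gamma)*P\big)(a)=\gamma\int_a^\infty P\ \ge0.\tag{5.2}$$
Integrating it, and writing $\mathrm{cv}$ for the coefficient of variation of the infectious period, we get
$$\kappa:=1+\int_0^\infty(m-\gamma)=\frac{1+\mathrm{cv}^2}2 .$$
We also set
$$E_0:=\frac{\beta}{\gamma i_M}\big(H(s_0)+W(0)-\kappa i_M\big)=\frac\beta\gamma\Big(\frac{H(s_0)}{i_M}+\vartheta\,\frac{\beta s_0-\gamma}\alpha-\kappa\Big).$$

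### 5.1 The Saturating Trajectory

We build trajectories by prescribing their prevalence. To a Lipschitz function $\tilde i$ that extends the history of $i$, associate
$$\tilde C=\tilde i+m*\tilde i,\qquad\tilde s=s_0+C(0)-\tilde C,\qquad\tilde q=\tilde C'/i_M .$$
By (3.1), these solve (1.1) with the control $\tilde C'/(\tilde s\tilde i)$, as long as that control is admissible. The first lemma excludes a rebound after the measures are lifted.

**Lemma 5.1.** *Let a trajectory follow $\tilde i$ up to a time $\tau$ and use $\beta$ afterwards. Assume that $\beta s(\tau)=\tilde q(\tau)$ and that, on $[\tau,\infty)$,*
$$\tilde i=i_M,\qquad|\tilde q-\gamma|+|\tilde q'|\le\beta\gamma i_M/8 .$$
*If $i_M$ is below a threshold depending only on $\beta$ and $\gamma$, then $i\le i_M$ and $\beta s\le\tilde q$ on $[\tau,\infty)$. Moreover,*
$$i=i_M+O(i_M^2),\qquad C'=\gamma i_M+O(i_M^2)\qquad\text{on }[\tau,\tau+1].\tag{5.3}$$

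**Proof.** For $t\ge\tau$, the function $x=i_M-i$ satisfies
$$x(t)=\int_\tau^tP(t-r)\big[\beta sx+i_M(\tilde q-\beta s)\big](r)\,dr.\tag{5.4}$$
On $[\tau,\tau+1]$ we have $i(t)\le i_M+\beta\int_\tau^ti$, so $i\le e^\beta i_M$ and $\tilde q-\beta s=O(i_M)$. Then (5.4) gives (5.3).

It follows that, for all $t\ge\tau$,
$$\beta\big(s(\tau)-s(t)\big)\ge\tfrac12\beta\gamma i_M\min\{t-\tau,1\}\ge|\tilde q(t)-\tilde q(\tau)| .$$
Hence $\tilde q\ge\beta s$. Gronwall's lemma, applied to $x^-$ in (5.4), gives $x\ge0$. $\square$

Let $\tau_1$ be the first time at which $i^\beta=i_M$. Let $\bar i$ equal $i^\beta$ up to $\tau_1$ and $i_M$ afterwards. Denote the associated functions by $\bar C,\bar s,q$, and put $Q=\beta\bar s-q$ on $(\tau_1,\infty)$.

**Proposition 5.2.** *In setting (S), the following hold for small $i_M$.*

1. *We have $\tau_1=O(1)$ and $\bar i'\ge c\,i_M$ on $(0,\tau_1)$. Every viable $b$ satisfies $i^b\le\bar i$.*
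2. *The function $Q$ has a unique zero $\tau_2$, and $\tau_2\ge c/i_M$. Moreover $\bar s(\tau_2)=\frac\gamma\beta+o(i_M^3)$, and $Q(t)\ge c\,i_M\min\{\tau_2-t,1\}$ on $(\tau_1,\tau_2]$.*
3. *The saturating control is admissible. It equals $q/\bar s$ on $(\tau_1,\tau_2)$ and $\beta$ elsewhere, and it satisfies (5.3) with $\tau=\tau_2$.*
4. *We have $E(g)=E_0+o(i_M^2)$. If $m=\gamma$ outside a bounded set, then $E(g)=E_0$.*

**Proof.** *Assertion 1.* The function $i^\beta/i_M$ solves a linear Volterra equation whose coefficient $\beta s$ tends to $\beta s_0$ locally uniformly. By Gronwall's lemma and $i'=C'-f*C'$, it tends to $\vartheta e^{\alpha t}$ in $C^1_{\rm loc}(\mathbb R_+)$. Thus $\tau_1$ is bounded and
$$\bar i'(\tau_1-a)=(1+o(1))\,\alpha i_Me^{-\alpha a}\quad\text{uniformly in }a>0 .$$
The last claim follows from Theorem 2.1 before $\tau_1$ and from the constraint afterwards.

*Assertion 2.* For $t>\tau_1$,
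$$q(t)=\frac1{i_M}\int_0^\infty m(t-\tau_1+a)\,\bar i'(\tau_1-a)\,da .\tag{5.5}$$
This is an average of $m$ with positive weights, and it equals $m_\alpha(t-\tau_1)+o(1)$ uniformly.

Let $Y_t>0$ be the time from $t$ to the next point of a renewal process with step density $f$. Restarting the process at that point gives
$$m_\alpha(t)=\alpha\big(1+\widehat m(\alpha)\big)\,\mathbb Ee^{-\alpha Y_t}=\beta s_0\,\mathbb Ee^{-\alpha Y_t}\in(0,\beta s_0).$$
Since $m_\alpha(\infty)=\gamma$, we get $0<\inf m_\alpha\le\sup m_\alpha<\beta s_0$.

As $\bar s'=O(i_M)$, there is $c'>0$ such that $Q\ge c$ on $(\tau_1,t_*]$, where $t_*=c'/i_M$. On $[t_*,\infty)$, Proposition 3.2 and (5.5) give
$$|q-\gamma|+|q'|=o(i_M^3),\qquad Q'=-\beta i_Mq-q'=-(1+o(1))\beta\gamma i_M.\tag{5.6}$$
The assertion follows.

*Assertion 3.* On $(\tau_1,\tau_2)$ we have $\beta_*\le q/s_0\le q/\bar s\le\beta$ by (5.1). At $\tau_2$, Lemma 5.1 applies by (5.6).

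*Assertion 4.* We have $i_ME(g)=D^g(\tau_2)$. In (3.4), $H(\bar s(\tau_2))=o(i_M^6)$ and
$$|W(\tau_2)-\kappa i_M|\le i_M\int_{\tau_2-\tau_1}^\infty|m-\gamma|=o(i_M^3).$$
Both errors vanish for small $i_M$ when $m=\gamma$ outside a bounded set. $\square$

### 5.2 A Family of Competitors

Our competitors leave a little capacity unused shortly before $\tau_2$.

**Proposition 5.3.** *In setting (S), fix $\bar a>0$. The following holds for all $i_M$ below a threshold that does not depend on $\varphi$. For every probability density $\varphi\in C_c^2((0,\bar a))$ there are $\eta_0,K_\varphi>0$, independent of $i_M$, and viable controls $b_\eta$, $0<\eta\le\eta_0$, such that*
$$E(b_\eta)-E(g)\le\eta i_M\Big(\int\varphi(a)\Big[\frac{m(a)}{s^g(\tau_2)}-g(\tau_2-a)\Big]da+K_\varphi\eta\Big).\tag{5.7}$$
*Moreover, for $\varepsilon=\zeta\gamma i_M$ with $0\le\zeta\le\frac14$,*
$$T_\varepsilon(b_\eta)-T_\varepsilon(g)\le\frac{\eta i_M}\gamma\Big(\int\varphi m+K_\varphi(\eta+\zeta+i_M)\Big).\tag{5.8}$$

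**Proof.** *Step 1. Construction.* Put $\delta=\eta i_M^2$ and $\tilde i(t)=\bar i(t)-\delta\varphi(\tau_2-t)$. Then
$$\tilde C(t)=\bar C(t)-\delta\Psi(t-\tau_2),\qquad\Psi(t)=\varphi(-t)+\int_0^\infty m(a)\varphi(a-t)\,da .$$
The function $\Psi$ and its first two derivatives are bounded, and $\Psi(0)=\int\varphi m$.

On $[\tau_2-\bar a,\tau_2+1]$, the function $\tilde Q=(\beta\tilde s\tilde i-\tilde C')/i_M$ is within $K_\varphi\eta i_M$ of $Q$ in $C^1$. By (5.6), for small $\eta$ it is decreasing there. Its zero $\tau$ satisfies $|\tau-\tau_2|\le K_\varphi\eta$, so it lies to the right of the support of $\varphi(\tau_2-\cdot)$.

Let $b_\eta$ follow $\tilde i$ up to $\tau$ and equal $\beta$ afterwards. On $[\tau_2-\bar a,\tau]$ it lies in $[\beta-Ki_M,\beta]$, so it is admissible. Lemma 5.1 shows that it is viable and reaches the target before $\tau+1$. All the conditions involving $\varphi$ are met by decreasing $\eta_0$.

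*Step 2. Effort.* Let $\bar D$ be the last expression in (3.2), evaluated along $(\bar s,\bar i)$. Since $\bar D'=i_MQ/\bar s$, we have $\bar D(\tau)\le\bar D(\tau_2)=i_ME(g)$. Furthermore,
$$D^{b_\eta}(\infty)=\bar D(\tau)-\beta\delta+\log\Big(1+\frac{\delta\Psi(\tau-\tau_2)}{\bar s(\tau)}\Big),\qquad R(b_\eta)=\delta\int\varphi(a)\big(\beta-b_\eta(\tau_2-a)\big)da .$$
By (3.3),
$$i_M\big(E(b_\eta)-E(g)\big)\le\delta\Big(\frac{\Psi(\tau-\tau_2)}{\bar s(\tau)}-\int\varphi(a)\,b_\eta(\tau_2-a)\,da\Big),\tag{5.9}$$
which gives (5.7).

*Step 3. Time.* Let $e=C^g-C^{b_\eta}$. Up to $\tau\wedge\tau_2$ it equals $\delta\Psi(\cdot-\tau_2)$. After that time, by Lemma 5.1, the two incidences are
$$\min\{i_Mq,\ \beta s^gi^g\}\qquad\text{and}\qquad\min\{i_M\tilde q,\ \beta s^{b_\eta}i^{b_\eta}\}.$$
Hence $|e'|\le K_\varphi\delta+\beta\big(|e|+|e-f*e|\big)$, and Gronwall's lemma gives $|e'|\le K_\varphi\delta$ up to $\tau_2+1$.

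Since $T_\varepsilon(g)=\tau_2+\zeta+O(i_M)$, we obtain
$$|e(T_\varepsilon(g))-\delta\Psi(0)|\le K_\varphi\delta(\eta+\zeta+i_M).$$
Both reaching times lie in $[t_*,\tau+1]$, where $(C^{b_\eta})'=\gamma i_M+O(i_M^2)$. This proves (5.8). $\square$

## 6 Optimality Criteria

### 6.1 Minimal Effort

Consider the condition
$$m\ge\gamma\ \text{ on }\mathbb R_+,\quad\text{and either } m(0)>\gamma\ \text{ or }\ m=\gamma\text{ outside a bounded set.}\tag{M}$$

**Theorem 6.1.** *In setting (S), let $\lambda_1=0$, $\lambda_2=1$ and $0\le\varepsilon\le\gamma i_M/4$. Denote by $V$ the value of $\mathcal P_\varepsilon$. The following hold for all small $i_M$.*

1. *If (M) holds, $g$ is the unique optimal control.*
2. *If (M) fails, $g$ is not optimal.*
3. *In both cases $V=E_0+O(i_M)$ and $E(g)-V\le Ki_M$. If $\underline m<\gamma$, then also $E(g)-V\ge c\,i_M$.*

**Proof.** *Assertion 1.* Let $b$ be viable and reach the target, and write $R=R(b)$. By (3.3), it suffices to show that
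$$D^b(\infty)-D^g(\infty)\ge-R/2.\tag{6.1}$$

*Step 1.1. Reduction to small $R$.* Since $m\ge\gamma$, we have $W\le\kappa i_M$. Evaluating (3.4) at $T_0(b)$ gives $D^b(\infty)\ge i_ME_0$. By Proposition 5.2, this proves (6.1) if $m=\gamma$ outside a bounded set. It also proves (6.1) if $R\ge c_1i_M^3$, for any fixed $c_1>0$.

We may therefore assume that $m\ge\gamma+c_0$ on $[0,\ell]$, for some $c_0,\ell>0$, and that $R<c_1i_M^3$. The constant $c_1$ is chosen below. Put
$$d=\bar i-i\in[0,i_M-i],\qquad e=s-\bar s=d+m*d\ge0,\qquad d^*(t)=\max_{[0,t]}d .$$

*Step 1.2. Before saturation.* On $[0,\tau_1]$ we have $e'\le(\beta-b)i_M+\beta d$ and $d=P*e'$. Gronwall's lemma gives $d(t)\le Ki_M\int_0^t(\beta-b)$. Since $i_M-i(t)\ge c\,i_M(\tau_1-t)$ there,
$$\int_0^{\tau_1}d\le KR.\tag{6.2}$$

*Step 1.3. Along the plateau.* Extend $Q$ by zero to $[0,\tau_1]$. On $[0,\tau_2]$,
$$(\beta-b)si=i_MQ-\beta\bar sd+\beta ei+d'+m(0)d+m'*d\ \ge\ i_MQ+d'-K_1d^*,$$
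because $m'\in L^1$. Multiply by $d$ and integrate. Using $si\le i_M$, $d\le i_M-i$ and (6.2), we get
$$\tfrac12d(t)^2+\int_{\tau_1\wedge t}^t(i_MQ-K_1d^*)\,d\ \le K_2i_MR.\tag{6.3}$$

On $(\tau_1,\tau_2-\ell]$ we have $Q\ge2c_2i_M$ for some $c_2>0$. Choose $c_1$ with $2K_2c_1<(c_2/K_1)^2$. As long as $K_1d^*\le c_2i_M^2$, (6.3) gives the strict inequality $K_1d<c_2i_M^2$. By continuity, this bound holds up to $\tau_2-\ell$. Then (6.2) and (6.3) yield
$$A_1:=\int_0^{\tau_2-\ell}d\ \le\ KR/i_M\ \le\ Ki_M^2 .$$

*Step 1.4. Conclusion.* Let $A_2=\int_{\tau_2-\ell}^{\tau_2}d\le\ell i_M$. We have $e(\tau_2)\ge\gamma A_1+(\gamma+c_0)A_2$, so (3.2) gives
$$D^b(\tau_2)-D^g(\tau_2)\ge-\beta(A_1+A_2)+\log\Big(1+\frac{\gamma A_1+(\gamma+c_0)A_2}{\bar s(\tau_2)}\Big).$$
Use $\log(1+x)\ge x-x^2/2$ and $\bar s(\tau_2)=\gamma/\beta+o(i_M^3)$. The right side is at least
$$-o(i_M^3)A_1+cA_2-K(A_1^2+A_2^2)\ \ge\ -Ki_M^2A_1\ \ge\ -Ki_MR .$$
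After $\tau_2$, $D^b$ is nondecreasing and $D^g$ is constant. This proves (6.1).

*Assertion 2.* If $\underline m<\gamma$, choose $\varphi$ with $\int\varphi m<\gamma$. The integral in (5.7) tends to $\frac\beta\gamma(\int\varphi m-\gamma)<0$. A small fixed $\eta$ then gives $E(b_\eta)\le E(g)-c\,i_M$.

In the remaining case, $m\ge\gamma$, $m(0)=\gamma$, and $m>\gamma$ at arbitrarily large points. By (5.5), $\beta s^g(\tau_2)=q(\tau_2)>\gamma$. The square bracket in (5.7) is continuous in $a$, and at $a=0$ it equals $\gamma/s^g(\tau_2)-\beta<0$. For each small $i_M$, take $\varphi$ supported near $0$, and then take $\eta$ small.

*Assertion 3.* It remains to prove that $E(b)\ge E_0-Ki_M$ for every competitor $b$. Extend $s=s_0+C(0)-C$ and the last expression in (3.2) to $t<0$. On all of $\mathbb R$, identity (3.4) holds, $D$ is nondecreasing and $C'\le\beta i_M$.

Let $T=T_0(b)$, so that $H(s(T-a))\le Ki_M^2a^2$ for $a\ge0$. By (5.2), $\gamma P*W\le\kappa i_M$. Averaging (3.4) at the times $T-a$ against the probability density $\gamma P(a)$ gives $D(\infty)\ge i_ME_0-Ki_M^2$. We conclude by (3.3). $\square$

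### 6.2 Time Against Effort

**Theorem 6.2.** *In setting (S), fix $\lambda_1\ge0$ and $\lambda_2>0$. There is $\zeta_0>0$ such that, for each $\zeta\in(0,\zeta_0)$ and all small $i_M$, the following hold with $\varepsilon=\zeta\gamma i_M$.*

1. *If $\lambda_1\underline m>\lambda_2\beta(\gamma-\underline m)$, then $g$ is the unique solution of $\mathcal P_\varepsilon$.*
2. *If $\lambda_1\underline m<\lambda_2\beta(\gamma-\underline m)$, then $g$ does not solve $\mathcal P_\varepsilon$.*

**Proof.** *Assertion 2.* Choose $\varphi$ such that the inequality still holds with $m_\varphi=\int\varphi m$ in place of $\underline m$. By Proposition 5.3,
$$J(b_\eta)-J(g)\le\frac{\eta i_M}\gamma\Big(\lambda_1m_\varphi-\lambda_2\beta(\gamma-m_\varphi)+K_\varphi(\eta+\zeta+i_M)\Big).$$
This is negative when $\eta$, $\zeta$ and $i_M$ are small.

*Assertion 1.* The hypothesis implies $\underline m>0$. Below, $K$ does not depend on $\zeta\le\frac14$. Let $b$ be viable with $T=T_\varepsilon(b)<\infty$, and put $T_g=T_\varepsilon(g)=\tau_2+\zeta+O(i_M)$.

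*Step 1. A reference function.* Let $i^\circ$ equal $i^g$ up to $\tau_2+2\zeta$ and $i_M$ afterwards. Let $C^\circ=i^\circ+m*i^\circ$. Uniformly in $t\ge T_g$,
$$i^\circ(t)\ge(1-o(1))i_M,\qquad C^\circ(t)-C^\circ(T_g)\le(1+o(1))\gamma i_M(t-T_g).\tag{6.4}$$
For $t\le\tau_2+2\zeta$ this follows from (5.3). For larger $t$, use $C^\circ=\bar C+O(i_M^2)$, (5.6) and $t-T_g\ge\zeta/2$.

*Step 2. The competitor barely exceeds it.* Put
$$d=i^\circ-i,\qquad e=C^\circ-C=d+m*d,\qquad A(t)=\int_0^td^+,\qquad\mu(t)=\sup_{[0,t]}d^- .$$
By Proposition 5.2, $d\ge0$ outside $(\tau_2,\tau_2+2\zeta]$. On that interval $e'\ge\beta(s^gd-ie)$, and therefore
$$d'=e'-m(0)d-m'*d\ \ge\ -K\Big(|d|+\int_0^t|d|\Big).$$
Integrating over $\{d<0\}$ gives $\mu\le K\zeta(A+\mu)$. For small $\zeta$, it follows that $\mu\le K\zeta A$ at all times.

*Step 3. Conclusion.* Since $C(T)=C^\circ(T_g)$,
$$C^\circ(T)-C^\circ(T_g)=e(T)\ge(\underline m-K\zeta)A(T)\ge0 .$$
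The function $C^\circ=C^g$ is strictly increasing up to $T_g$, so $T\ge T_g$. By (6.4),
$$A(T)\le(1+o(1))\frac{\gamma i_M(T-T_g)}{\underline m-K\zeta}.$$
Moreover $s(T)=s^g(T_g)$ and $T_g>\tau_2$, so (3.2) gives
$$D^b(\infty)-D^g(\infty)\ge\beta\big(u(T)-u^g(T_g)\big)\ge\beta\Big(\int_{T_g}^Ti^\circ-A(T)\Big).$$
Together with (3.3) and (6.4), this yields
$$J(b)-J(g)\ge(T-T_g)\Big[\lambda_1+\lambda_2\beta\Big(1-\frac\gamma{\underline m-K\zeta}\Big)-o(1)\Big]+\frac{\lambda_2R(b)}{i_M}.$$
The bracket is positive for small $\zeta$ and $i_M$. Hence $J(b)\ge J(g)$, and equality forces $R(b)=0$. $\square$

### 6.3 Two Stages and Arbitrary Capacity

**Theorem 6.3.** *Let the infectious period be a sum of two independent exponential times. Consider an initial state outside $\mathcal A$ with $i\le i_M$ on $(-\infty,0]$. If $g$ is admissible, some viable control $b$ satisfies $T_0(b)=T_0(g)<\infty$ and $E(b)<E(g)$. Thus $g$ does not solve $\mathcal P_0$ for any weights with $\lambda_2>0$.*

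**Proof.** Let $\nu$ be the sum of the two rates. Then $m(a)=\gamma(1-e^{-\nu a})$. With $y=\nu e^{-\nu\cdot}*i$, identity (3.1) becomes
$$i'=bsi-\gamma y,\qquad y'=\nu(i-y).$$
As long as the constraint has been respected, $y<i_M$.

Suppose that $i=i_M$ and $Q:=\beta s-\gamma y/i_M\le0$ at some time, and use $\beta$ from then on. We have $\beta s<\gamma$. At every subsequent zero of $i'$, it follows that $y\le i$ and
$$i''=-\beta^2si^2-\gamma\nu(i-y)<0 .$$
Hence $i$ never increases again.

Since the initial state is not in $\mathcal A$, this forces $Q(\tau_1)>0$. Along the plateau, $y$ increases and $Q'\le-\beta\gamma y(\tau_1)<0$. Thus $g$ leaves the plateau for good at a simple zero $\tau_2$ of $Q$. There $s<\gamma/\beta$, so $T_0(g)<\tau_2$.

Repeat Steps 1 and 2 of Proposition 5.3, with $i_M$ fixed and $\delta\downarrow0$. Take $\bar a$ so small that $\tau_2-\bar a>\max\{\tau_1,T_0(g)\}$ and $g>\beta_*$ on $[\tau_2-\bar a,\tau_2]$. The competitor is admissible for small $\delta$. It is viable by the second paragraph above, and it has the same reaching time as $g$.

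As $\delta\downarrow0$, the bracket in (5.9) tends to
$$\int\varphi(a)\Big[\frac{m(a)}{s^g(\tau_2)}-g(\tau_2-a)\Big]da .$$
This is negative for small $\bar a$, because $m(0)=0$. $\square$

**Remark 6.4.**

1. We have $\int_0^\infty(m-\gamma)=(\mathrm{cv}^2-1)/2$. Hence every non-exponential law with $\mathrm{cv}\le1$ has $\underline m<\gamma$.
2. Since $m(0)=f(0)$, lognormal laws and Erlang laws with at least two stages have $\underline m=0$. In Theorem 6.2, no weight on time restores optimality for them.
3. For $f(a)=(p+(1-p)a)e^{-a}$ with $0<p<1$, we have $\gamma=1/(2-p)$ and $m(a)=\gamma-(\gamma-p)e^{-(2-p)a}$. The critical ratio of the weights is
$$\frac{\lambda_1}{\lambda_2}=\frac{\beta(1-p)^2}{p(2-p)} .$$
4. The competitors can be taken arbitrarily close to $g$. Those that save effort therefore also beat $g$ on any fixed horizon $t_f>\max\{\tau_2,T_\varepsilon(g)\}$, which is the formulation used in [AFG21].

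## 7 Conclusions

The description of the zones in [AFG21] by constant controls holds for every infectious period considered here. The optimality of the saturating feedback, when it is admissible, depends on the law.

- With a nonincreasing hazard rate, it is both the fastest and the cheapest control.
- In setting (S), at small capacity and for targets near the immunity threshold, it minimizes the effort exactly under condition (M).
- In that regime, when $\underline m<\gamma$, it loses an amount of order $i_M$ on an effort of order $1/i_M$. The critical ratio $\lambda_1/\lambda_2$ is $\beta(\gamma/\underline m-1)$.

We have not identified the optimal control when saturation fails, nor treated equality in Theorem 6.2. We have also not extended the scenario of [AFG21] in which the bound $\beta_*$ forces a lockdown before the capacity is reached.

## 8 Appendix

### 8.1 Proof of Theorem 2.1

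Take bounded controls with $0<\inf b_1\le\sup b_1<\inf b_2$. Define $\sigma$ by $s_2(\sigma(t))=s_1(t)$ on its maximal interval, and set $\sigma(t)=t$ for $t\le0$. Then $C_1=C_2\circ\sigma$, and for a.e. $t>0$,
$$\sigma'(t)=\frac{b_1(t)\,i_1(t)}{b_2(\sigma(t))\,i_2(\sigma(t))}.$$
If $\sigma'\le1$ a.e. up to some $t\ge0$, the monotonicity of $P$ gives
$$i_1(t)\le\int_{(-\infty,t]}P\big(\sigma(t)-\sigma(r)\big)\,dC_1(r)=i_2(\sigma(t)).$$
By continuity and the gap between the controls, $\sigma'\le1$ then holds slightly beyond $t$. It therefore holds throughout.

In particular $\sigma(t)\le t$, so $\sigma$ is defined for all times and $\max_{[0,t]}i_1\le\max_{[0,t]}i_2$. Apply this to the pairs $(\beta_*-\eta,b)$ and $(b,\beta+\eta)$, and let $\eta\downarrow0$. $\square$

### 8.2 Proof of Proposition 3.2

*Assertion 1.* Regard $s=s_0+C(0)-C$ and $i=C-f*C$ as functions of $C$, and put
$$X(t)=C(0)+\int_0^t\beta si-(f*C)(t).$$
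For a saturating control, $i=X-Y\le i_M$, where $Y=\int_0^\cdot(\beta-g)si$ is nondecreasing and grows only on $\{i=i_M\}$. By Skorokhod's reflection lemma [Sko61], these properties are equivalent to $Y(t)=\max_{[0,t]}(X-i_M)^+$. We must therefore solve
$$C(t)=C(0)+\int_0^t\beta si-\max_{[0,t]}(X-i_M)^+ .$$
On bounded sets, replacing $C$ by $\tilde C$ changes the right side by at most $K\int_0^t\sup_{[0,r]}|C-\tilde C|\,dr$. Picard iteration gives a unique local solution, which is Lipschitz in $t$ and continuous in $i_M$.

Almost everywhere, either $C'=\beta si$, or $i'=0$ and $C'(t)=\int_{(-\infty,t]}f(t-r)\,dC(r)$. While $s>0$, both cases give $(C')^-(t)\le K\int_0^t(C')^-$. Hence $0\le C'\le\beta si$, so $s$ stays positive and the solution is global.

Just before a first zero of $i$ we would have $C'=\beta si>0$, which contradicts (1.1). Thus $i>0$, and $g=C'/(si)$ is saturating.

*Assertion 2.* We use the Paley–Wiener theorem [GLS90, Chapter 2, Theorem 4.1]: if $k\in L^1(\mathbb R_+)$ and $1+\widehat k\ne0$ on $\{\operatorname{Re}z\ge0\}$, then $\rho+k+k*\rho=0$ has a solution $\rho\in L^1(\mathbb R_+)$.

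It applies to $k=P-f$. Indeed, $1+\widehat k=(1+z)\widehat P$, where $\widehat P(0)=1/\gamma$ and $z\widehat P=1-\widehat f\ne0$ for $z\ne0$. From $1+\widehat m=(1+1/z)(1+\widehat\rho)$ and $1+\widehat\rho(0)=\gamma$, we obtain
$$m(a)=\gamma+\rho(a)-\int_a^\infty\rho.\tag{8.1}$$

Let $\mathcal X_n$ be the space of continuous functions $x$ such that $(1+a)^nx(a)$ is integrable and tends to zero. It is closed under convolution. We have $k,k'\in\mathcal X_3$ and $\rho\in\mathcal X_0$. Differentiating $1+\widehat\rho=1/(1+\widehat k)$ gives
$$a\rho=-ak-(2\rho+\rho*\rho)*(ak),$$
so $\rho\in\mathcal X_3$ by induction. Then $\rho'=-k'-k(0)\rho-k'*\rho\in\mathcal X_3$, and (8.1) concludes the proof. $\square$
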